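\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Sharp total variation bounds for the Pareto approximation of some
infinitely divisible exponential dispersion models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y_t$ have dispersion parameter $t$ in the exponential dispersion model
generated by a driftless infinitely divisible law on $[0,\infty)$ with L\'evy
measure $\nu$. If $\nu((x,\infty))\sim-\ell\log x$ at zero, then $Y_t^{-t}$ is
known to converge weakly to a Pareto law as $t\to0$. We study the error in total
variation. If $\nu$ is discrete near zero, with $O(x^{-\alpha})$ atoms above $x$
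there, the error is asymptotically at least a computable constant $A(\alpha)>0$.
If $\nu((x,\infty))=-\ell\log x+c+O(x^\alpha)$, it is asymptotically at most
$B(\alpha)=1-\prod_{n\ge1}(1-(1+\alpha)^{-n})$. Every number in
$[A(\alpha),B(\alpha)]$ is the limiting error of a model satisfying both
conditions. In the models we construct, the densities exist and converge locally
in measure to a function of integral less than one. For the example
$\nu=\sum m^{-1}\delta_{1/m}$ of Bar-Lev and Letac, the error lies between
$0.610$ and $0.632$ for all small $t$. Under the exponent pair conjecture it
tends to $A(1)\approx0.6109$.
\end{abstract}

\section{Introduction}

Let $\mu$ be a driftless infinitely divisible law on $[0,\infty)$ with L\'evy
measure $\nu$, and let $Y_t$ have natural parameter $\theta_0\ge0$ and dispersion
parameter $t$ in the exponential dispersion model (EDM) generated by $\mu$. Using
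a criterion of Bar-Lev and Enis (1987), Bar-Lev and Letac (2010) proved that if
\begin{equation}
G(x)=\nu((x,\infty))\sim-\ell\log x\qquad(x\to0) \label{log}
\end{equation}
for some $\ell>0$, then $Y_t^{-t}$ converges in distribution, as $t\to0$, to a
Pareto variable $Y_0$ with density $\ell u^{-\ell-1}$ on $(1,\infty)$. They
proposed this as an approximation for small dispersions. Bar-Lev, L\"opker and
Stadje (2012) showed that (\ref{log}) is also necessary and that no other
nondegenerate limit can occur. Kella and L\"opker (2012) obtained a functional
version, and Maller and Schindler (2018) treated slowly varying tails and trimmed
processes. All these are theorems on weak convergence. As in Darling (1952), they
reflect the dominance of the largest term of a sum.

Can the approximation be used for all events, or for densities? This is a
question about the total variation distance
\[
D(t)=\sup_E\left|P(Y_t^{-t}\in E)-P(Y_0\in E)\right|.
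\]
It is classical that a discrete L\'evy measure can produce a singular law
(Hartman and Wintner, 1942; Tucker, 1965; Sato, 1999, Section 27), in which case
$D(t)=1$. We exhibit an obstruction which is present even when every $Y_t$ has a
density, and we determine its possible sizes under two conditions involving a
number $\alpha>0$:

\begin{description}
\item[$(N_\alpha)$] $\nu$ is purely atomic on some interval $(0,x_0)$ and has
$O(x^{-\alpha})$ atoms in $[x,x_0)$ as $x\to0$.
\item[$(G_\alpha)$] $G(x)=-\ell\log x+c+O(x^\alpha)$ as $x\to0$, for some real $c$.
\end{description}

\noindent Among the models satisfying both, the possible limit points of $D(t)$
at zero form exactly an interval $[A(\alpha),B(\alpha)]\subset(0,1)$, which
depends on neither $\ell$ nor $\theta_0$. For $\alpha=1$ its endpoints are
approximately $0.6109$ and $0.7112$. This case contains the discrete example of
Bar-Lev and Letac, so their theorem cannot be strengthened to total variation
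even for that example.

The weak limit depends on the largest jump only, but these constants involve all
the jumps. Informally, the sum of the $n$ largest jumps looks continuous down to
a certain resolution. If the next jump is smaller than that resolution, the
discreteness remains visible in $Y_t$. The limiting error in our examples is the
probability that this happens for some $n$. It is a Poisson covering probability,
akin to those of Mandelbrot (1972) and Shepp (1972).

Section 2 contains the bounds and the construction which shows that they are
sharp. In Section 3 we give an explicit extremal model and then treat the example
of Bar-Lev and Letac. Its exact limit is obtained only under an unproved estimate
for exponential sums. All other results are unconditional.

\section{Preliminaries and the main results}

Put $L(\theta)=\exp(-\int_0^\infty(1-e^{-\theta x})\nu(dx))$, so that
$E(e^{-sY_t})=(L(\theta_0+s)/L(\theta_0))^t$. We write $d(V,V')$ for the total
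variation distance between the laws of $V$ and $V'$, normalized to lie in
$[0,1]$. The notation $f\ll g$ means $f=O(g)$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate one on
$(0,\infty)$. Recall that the ratios $Q_n=\Gamma_n/\Gamma_{n+1}$ are independent,
with $P(Q_n\le u)=u^n$ on $[0,1]$. Fix $\alpha>0$. For $\sigma\in[\alpha,\infty]$
define
\begin{gather*}
R_0=\Gamma_1,\qquad R_n=\min\{R_{n-1}+\alpha\Gamma_n,\ (1+\sigma)\Gamma_n\},\\
C_\sigma=\{\Gamma_{n+1}<R_n\text{ for all }n\ge1\}.
\end{gather*}
The two extreme events are
\begin{align*}
C_\infty&=\{\Gamma_{n+1}<\Gamma_1+\alpha(\Gamma_1+\cdots+\Gamma_n)\text{ for all }n\ge1\},\\
C_\alpha&=\{\Gamma_{n+1}<(1+\alpha)\Gamma_n\text{ for all }n\ge1\}.
\end{align*}
Our constants are
\[
A(\alpha)=1-P(C_\infty),\qquad
B(\alpha)=1-P(C_\alpha)=1-\prod_{n\ge1}\left(1-(1+\alpha)^{-n}\right).
\]
They satisfy $1/(1+\alpha)\le A(\alpha)\le B(\alpha)<1$. Remark 1 below shows how
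to compute $A(\alpha)$.

\begin{proposition}
Assume (\ref{log}) and fix $\theta_0\ge0$.

(i) Under $(N_\alpha)$ we have $\liminf_{t\to0}D(t)\ge A(\alpha)$. More
generally, $\liminf_{t\to0}d(Y_t,V_t)\ge A(\alpha)$ for any variables $V_t$ with
nonincreasing densities on $(0,\infty)$.

(ii) Under $(G_\alpha)$ every $Y_t$ has a density, and
$\limsup_{t\to0}D(t)\le B(\alpha)$.
\end{proposition}

In particular, the lower bound also applies to any approximation of $Y_t$ by
gamma laws of shape at most one, however their parameters are fitted.

\begin{proposition}
Let $\alpha,\ell>0$ and $\sigma\in[\alpha,\infty]$. There are positive numbers
$x_m=m^{-1/\alpha}(1+O(1/m))$ such that
\[
\nu=\frac{\ell}{\alpha}\sum_{m\ge1}\frac1m\,\delta_{x_m}
\]
satisfies $(N_\alpha)$ and $(G_\alpha)$ and, for every $\theta_0\ge0$,
\begin{equation}
\lim_{t\to0}D(t)=1-P(C_\sigma). \label{limit}
\end{equation}
The density $g_t$ of $Y_t^{-t}$ satisfies
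\begin{equation}
g_t(u)\longrightarrow\ell u^{-\ell-1}P(C_\sigma\mid\Gamma_1=\ell\log u)
\label{local}
\end{equation}
in Lebesgue measure on bounded subintervals of $(1,\infty)$. As $\sigma$ varies,
the limits (\ref{limit}) fill $[A(\alpha),B(\alpha)]$.
\end{proposition}

We begin the proofs with three reductions. The member of the EDM with parameter
$\theta_0$ has density $e^{-\theta_0y}/L(\theta_0)^t$ with respect to the member
with parameter $0$. Their distance is at most $1-L(\theta_0)^t\to0$, so we take
$\theta_0=0$. Replacing $(\nu,t)$ by $(\nu/\ell,\ell t)$ raises $Y_t^{-t}$ to a
fixed power, so we take $\ell=1$. Finally, multiplying all jumps by a constant
$b>0$ multiplies $Y_t^{-t}$ by $b^{-t}\to1$. Since dilations act continuously on
$L^1$, this does not affect any of our conclusions.

Let $H$ be a positive function which maps Lebesgue measure on $(0,\infty)$ to
$\nu$, for instance $H(s)=\inf\{x>0:G(x)\le s\}$. Put
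\[
T=e^{1/t},\qquad J_i=H(\Gamma_i/t),\qquad X_i=T^{-\Gamma_i}.
\]
We use the series representation $Y_t=\sum_iJ_i$ of Ferguson and Klass (1972).
Since $X_1^{-t}=e^{\Gamma_1}$ is Pareto,
\[
D(t)=d(Y_t,X_1).
\]
The density $tx^{t-1}1_{(0,1)}(x)$ of $X_1$ is nonincreasing for $t\le1$. When
$H$ is the inverse of $G$, condition (\ref{log}) gives $\log H(s)\sim-s$. Condition
$(G_\alpha)$ gives, after a rescaling which makes $c=0$,
\begin{equation}
H(s)=e^{-s}\left(1+O(e^{-\alpha s})\right)\qquad(s\to\infty). \label{H}
\end{equation}

The first lemma supplies all our lower bounds. For finite $\sigma$ it uses a
lattice condition:

\begin{description}
\item[$(L_\sigma)$] There is $\kappa>0$ such that, for every small $x$, all atoms
of $\nu$ in $[x,\infty)$ are multiples of one number $q(x)\ge\kappa x^{1+\sigma}$.
\end{description}

\noindent By convention $(L_\infty)$ always holds.

\begin{lemma}
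Assume (\ref{log}), $(N_\alpha)$ and $(L_\sigma)$. There are Borel sets
$E_t\subset(0,\infty)$ such that
\[
\liminf_{t\to0}P(Y_t\in E_t)\ge1-P(C_\sigma),\qquad
\lim_{t\to0}\sup_f\int_{E_t}f=0,
\]
where $f$ ranges over the nonincreasing probability densities on $(0,\infty)$.
\end{lemma}

\begin{proof}
Regard $R_n$ as a continuous function of $n$ variables. Its value at
$(a_1,\dots,a_n)$ is the least of the numbers
\begin{equation}
a_1+\alpha\sum_{i\le n}a_i,\qquad
(1+\sigma)a_j+\alpha\sum_{j<i\le n}a_i\quad(1\le j\le n). \label{min}
\end{equation}
Since $P(\Gamma_{n+1}=R_n)=0$, the complement of $C_\sigma$ is covered, up to a
null set, by the countably many events
\begin{equation}
\{\Gamma_1<a_1,\dots,\Gamma_n<a_n,\ \Gamma_{n+1}>b\}, \label{box}
\end{equation}
where $0<a_1<\cdots<a_n$ and $b>R_n(a_1,\dots,a_n)$ are rational. Fix one of
them. Let $E$ be the set of all sums $y_1+\cdots+y_n+z$ in which $y_i$ is an atom
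in $[T^{-a_i},x_0)$ and $0\le z\le T^{-b}$.

Almost surely $J_i=T^{-\Gamma_i+o(1)}$. Also, for $0<\epsilon<1$ and all small $t$,
\[
\sum_{i>n}J_i\le T^{-(1-\epsilon)\Gamma_{n+1}}
\sum_{i>n}e^{-(1-\epsilon)(\Gamma_i-\Gamma_{n+1})},
\]
and the last series converges. Hence the probability that (\ref{box}) occurs and
$Y_t\notin E$ tends to zero.

Suppose that $b$ exceeds the first number in (\ref{min}). On $E$ we have
$f(x)\le1/x\le T^{a_1}$, so $(N_\alpha)$ gives
\[
\int_Ef\ll T^{a_1+\alpha(a_1+\cdots+a_n)-b}\to0.
\]
Otherwise $\sigma<\infty$ and $b$ exceeds the number in (\ref{min}) with some
index $j$. The sum $y_1+\cdots+y_j$ is a positive multiple of $q=q(T^{-a_j})$. For
each value $w\ge0$ of $y_{j+1}+\cdots+y_n$,
\[
\sum_{m\ge1}\int_{mq+w}^{mq+w+T^{-b}}f\le T^{-b}\sum_{m\ge1}f(mq)\le T^{-b}/q.
\]
Therefore $\int_Ef\ll T^{(1+\sigma)a_j+\alpha(a_{j+1}+\cdots+a_n)-b}\to0$. Both
estimates are uniform in $f$. Now enumerate the events (\ref{box}), and let $E_t$
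be the union of the sets attached to the first $m(t)$ of them, where
$m(t)\to\infty$ sufficiently slowly.
\end{proof}

For the upper bounds we first reduce the problem to finitely many jumps,
uniformly in $t$. Let
\[
W_n=J_1+\cdots+J_n+\sum_{i>n}X_i .
\]
The variable $W_0$ has the generalized Dickman law, whose standard scaling
property is used below (see Penrose and Wade, 2004).

\begin{lemma}
Assume (\ref{H}). Then every $Y_t$ has a density, and
$d(Y_t,W_n)\ll(1+\alpha)^{-n}$ uniformly in $0<t\le1$.
\end{lemma}

\begin{proof}
Let $t\le1$. We have $\sum_{i>n}X_i=X_nW$, where $W$ is distributed as $W_0$ and
is independent of $\Gamma_1,\dots,\Gamma_n$. The case $n=1$ shows that the law of
$W_0$ is a scale mixture of that of $X_1$, so it has a nonincreasing density.
Consequently
\[
d(W,W+h)=P(W\le|h|)\le P(X_1\le|h|)=\min(1,|h|)^t.
\]
By (\ref{H}) there is $K\ge1$ with $\min(1,|e^sH(s)-1|)\le Ke^{-\alpha s}$ for
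all $s>0$. Conditioning on $\Gamma_1,\dots,\Gamma_n$, we get
\[
d(W_n,W_{n-1})\le E\left[\min(1,|J_n/X_n-1|)^t\right]
\le KE(e^{-\alpha\Gamma_n})=K(1+\alpha)^{-n}.
\]
The laws of the $W_n$ are absolutely continuous and form a Cauchy sequence in
total variation. Since $W_n\to Y_t$ almost surely, both assertions follow for
$t\le1$. For $t>1$ a density is obtained by convolution.
\end{proof}

We next study finitely many jumps with prescribed orders of magnitude. Assume
(\ref{H}) and fix numbers $0<\gamma_1<\gamma_2<\cdots$. Let
$k_i=\lfloor\gamma_i/t\rfloor$, let the $s_i$ be independent and uniform on
$[k_i,k_i+1)$, and put
\[
\bar X_i=e^{-s_i},\qquad\bar J_i=H(s_i),\qquad
Z_n=\bar J_1+\cdots+\bar J_n,\qquad Z_0=0.
\]
Let $U,U'$ be uniform on $(0,1)$ and independent of each other and of the $s_i$.
Write $V\simeq V'$ if $d(V,V')\to0$ as $t\to0$. We shall often use the following
fact.

\begin{description}
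\item[$(*)$] Let $V=T^{-a}U$, or let $V=\bar X_i$ and $a=\gamma_i$. If $V$ is
independent of $(Z,Z')$ and $|Z-Z'|$ has a deterministic bound $o(T^{-a})$, then
$Z+V\simeq Z'+V$.
\end{description}

\noindent To see this, condition on $(Z,Z')$ and note that the density of $V$ is
a function of total variation $O(T^a)$.

The resolution of $Z_n$ is measured by
\[
\rho_n=\sup\{a>\gamma_1:Z_n+T^{-a}U\simeq\bar X_1\},
\]
with $\rho_n=\gamma_1$ if the set is empty. This set contains $(\gamma_1,\rho_n)$.
Indeed, if it contains $a$ and $\gamma_1<a'<a$, then by $(*)$
\[
Z_n+T^{-a'}U'\simeq Z_n+T^{-a}U+T^{-a'}U'\simeq\bar X_1+T^{-a'}U'\simeq\bar X_1.
\]
Denote by $(P_n)$ the assertion $Z_{n-1}+\bar X_n\simeq\bar X_1$. It is trivial
for $n=1$. The preceding argument, with $\bar X_{n+1}$ in place of $T^{-a'}U'$,
shows that
\begin{equation}
\rho_n>\gamma_{n+1}\quad\Longrightarrow\quad(P_{n+1}). \label{next}
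\end{equation}

For a function $H$ satisfying (\ref{H}) put
\[
\eta_k(v)=\int_k^{k+1}\left(e^{ivH(s)}-e^{ive^{-s}}\right)ds .
\]
We consider two cancellation properties which $H$ may have as $k\to\infty$:
\begin{align}
\sup_{|v|\le e^{Kk}}|\eta_k(v)|&\ll_{K,\epsilon}e^{(-\alpha/2+\epsilon)k}
&&\text{for all }K,\epsilon>0, \label{S}\\
\int_{-w}^{w}|\eta_k(v)|^4dv&\ll_\epsilon we^{(-2+\epsilon)k}
&&\text{for all }w\ge1,\ \epsilon>0. \label{M}
\end{align}

\begin{lemma}
Assume (\ref{H}).

(a) If $(P_n)$ holds, then $\rho_n\ge(1+\alpha)\gamma_n$.

(b) Let $\tilde H$ satisfy (\ref{H}) and (\ref{S}), and suppose that
$H(s)=\tilde H(s)+O(e^{-(1+\sigma)s})$, where $H=\tilde H$ if $\sigma=\infty$. If
$n\ge2$ and $\rho_{n-1}>\gamma_n$, then
\[
\rho_n\ge\min\{\rho_{n-1}+\alpha\gamma_n,\ (1+\sigma)\gamma_n\}.
\]

(c) Let $\alpha=1$ and let $H$ satisfy (\ref{M}). If $n\ge2$, $(P_{n-1})$ holds
and $\gamma_n<2\gamma_{n-1}$, then $\rho_n\ge2\gamma_{n-1}+\gamma_n$.
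\end{lemma}

\begin{proof}
(a) Let $\gamma_n<a<(1+\alpha)\gamma_n$. Since
$|\bar J_n-\bar X_n|\ll T^{-(1+\alpha)\gamma_n}$, $(*)$ and $(P_n)$ give
\[
Z_n+T^{-a}U\simeq Z_{n-1}+\bar X_n+T^{-a}U\simeq\bar X_1.
\]

(b) Let $b$ lie strictly between $\gamma_n$ and the stated minimum. Choose $a$ with
\[
\max(\gamma_n,b-\alpha\gamma_n)<a<\min(\rho_{n-1},b),
\]
and put $r=T^{-a}$ and $h=T^{-b}$. Let $\lambda$ be the law of $Z_{n-1}$, and let
$p\ll T^{\gamma_1}$ be the supremum of the density of $\bar X_1$.

Call a cell $[jr,(j+1)r)$ heavy if its $\lambda$-mass exceeds $4pr$, and let $w$
be the total mass of the heavy cells. There are at most $w/(4pr)$ of them. The
union of the heavy cells and their right neighbours thus has probability at most
$w/2$ for $\bar X_1$, and at least $w$ for $Z_{n-1}+rU$. Since $a<\rho_{n-1}$, it
follows that $w\to0$.

Restrict $\lambda$ to the other cells, convolve it with the law of $hU$, and call
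the resulting density $f$. Then $f\le8pr/h$ and $\int f\le1$, whence
$\|f\|_2^2\le8pr/h$. Also $|\hat f(v)|\le2/(h|v|)$. Let $\phi$ be the difference
of the convolutions of $f$ with the laws of $\tilde H(s_n)$ and of $\bar X_n$. It
is supported in an interval of length $O(T^{-\gamma_1})$. Apply the
Cauchy--Schwarz inequality and Plancherel's identity, and use (\ref{S}) for
$\tilde H$ in the range $|v|\le h^{-2}$. This gives
\begin{align*}
\|\phi\|_1^2&\ll T^{-\gamma_1}\left(T^{-\alpha\gamma_n+o(1)}\frac{pr}{h}
+\int_{|v|>h^{-2}}\frac{dv}{h^2v^2}\right)\\
&\ll T^{b-a-\alpha\gamma_n+o(1)}+T^{-\gamma_1}\longrightarrow0.
\end{align*}
Since $w\to0$, and since $(P_n)$ holds by (\ref{next}), we obtain
\[
Z_{n-1}+\tilde H(s_n)+hU\simeq Z_{n-1}+\bar X_n+hU\simeq\bar X_1.
\]
As $b<(1+\sigma)\gamma_n$, fact $(*)$ allows us to replace $\tilde H$ by $H$.
Thus $\rho_n\ge b$.

(c) Let $\gamma_n<b<2\gamma_{n-1}+\gamma_n$ and $h=T^{-b}$. Write
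$\mathcal L(V)$ for the law of $V$, and let $\phi$ be the density of
\[
(\mathcal L(\bar J_{n-1})-\mathcal L(\bar X_{n-1}))*
(\mathcal L(\bar J_n)-\mathcal L(\bar X_n))*\mathcal L(hU).
\]
Its support has length $O(T^{-\gamma_{n-1}})$. Splitting the frequencies
dyadically and using the Cauchy--Schwarz inequality with (\ref{M}), we find
\[
\|\phi\|_1^2\ll T^{-\gamma_{n-1}}\sum_{j\ge0}4^{-j}
\int_{|v|\le2^j/h}|\eta_{k_{n-1}}\eta_{k_n}|^2dv
\ll T^{b-2\gamma_{n-1}-\gamma_n+o(1)}\to0.
\]
Since $\gamma_n<2\gamma_{n-1}$, fact $(*)$ gives
\[
\bar J_{n-1}+\bar X_n\simeq\bar X_{n-1}+\bar X_n\simeq\bar X_{n-1}
\simeq\bar X_{n-1}+\bar J_n.
\]
Expanding the product which defines $\phi$, we deduce that
$\bar J_{n-1}+\bar J_n+hU\simeq\bar X_{n-1}$. Add $Z_{n-2}$ to both sides and use
$(P_{n-1})$ to get $\rho_n\ge b$.
\end{proof}

The last lemma returns from prescribed orders of magnitude to random ones.

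\begin{lemma}
Assume (\ref{H}). Let $C$ be an event on which, almost surely, the sequence
$\gamma_i=\Gamma_i$ has property $(P_n)$ for every $n$. Then
$\limsup_{t\to0}D(t)\le1-P(C)$. If moreover $C=C_\sigma$ and $\nu$ satisfies
$(N_\alpha)$ and $(L_\sigma)$, then (\ref{limit}) and (\ref{local}) hold.
\end{lemma}

\begin{proof}
Fix $n$ and put $k_i=\lfloor\Gamma_i/t\rfloor$. Condition on $k_1,\dots,k_{n+1}$
and on $(\Gamma_i)_{i\ge n+2}$. Almost surely $k_1<\cdots<k_{n+2}$ for small $t$.
When these inequalities hold, the variables $\Gamma_i/t$, $i\le n+1$, are
conditionally independent and uniform on $[k_i,k_i+1)$. The conditional laws of
$W_n$ and $X_1$ are then those of $Z_n+\bar X_{n+1}+z$ and $\bar X_1$, where
$z=\sum_{i\ge n+2}X_i=O(T^{-\Gamma_{n+2}})$ is fixed by the conditioning. By $(*)$
and $(P_{n+1})$, the distance $\Delta_t$ between the two conditional laws tends
to zero almost surely on $C$.

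For $\delta>0$ and every Borel set $E$ we have
\begin{align*}
P(W_n\in E)&\ge P(X_1\in E,\ \Delta_t\le\delta)-\delta\\
&\ge P(X_1\in E,\ C)-\delta-P(C,\ \Delta_t>\delta).
\end{align*}
Use Lemma 2, and let $t\to0$, $\delta\to0$ and $n\to\infty$ in this order. The
result is
\begin{equation}
\sup_E\left[P(X_1\in E,\ C)-P(Y_t\in E)\right]\longrightarrow0, \label{minor}
\end{equation}
which proves the first assertion.

Under the additional assumptions, Lemma 1 gives the matching lower bound and
hence (\ref{limit}). Let $g$ be the right side of (\ref{local}), extended by zero
to $(0,1]$. It is the density of the measure
$P(X_1^{-t}\in\cdot\,,\ C_\sigma)$, so (\ref{minor}) says that
$\int(g-g_t)_+\to0$. Let $M_t$ be the image of $(0,\infty)\setminus E_t$ under
$y\mapsto y^{-t}$. By Lemma 1, $P(Y_0\notin M_t)\to0$ and
$\limsup\int_{M_t}g_t\le P(C_\sigma)=\lim\int_{M_t}g$. Therefore
\[
\int_{M_t}|g_t-g|=\int_{M_t}(g_t-g)+2\int_{M_t}(g-g_t)_+\longrightarrow0.
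\]
The Pareto density is bounded below on bounded subintervals of $(1,\infty)$, so
(\ref{local}) follows.
\end{proof}

\begin{proof}[Proof of Proposition 1]
Part (i) is Lemma 1 with $\sigma=\infty$. In (ii), the densities exist by Lemma 2.
On $C_\alpha$, Lemma 3(a) and (\ref{next}) show that $(P_n)$ implies $(P_{n+1})$.
Thus Lemma 4 applies with $C=C_\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition 2]
Let $b_m=\alpha^{-1}\sum_{j\le m}1/j$, with $b_0=0$, and let $I_m=[b_{m-1},b_m)$.
Then $\alpha b_m=\log m+c_0+O(1/m)$, where $c_0$ is Euler's constant. Choose
independent uniform points $u_m\in I_m$ and set $\tilde H=e^{-u_m}$ on $I_m$.
Every such $\tilde H$ satisfies (\ref{H}).

We claim that $\tilde H$ satisfies (\ref{S}) almost surely. The intervals $I_m$
contained in $[k,k+1)$ contribute to $\eta_k(v)$ a sum of $O(e^{\alpha k})$
independent centered variables, each of modulus $O(e^{-\alpha k})$. The two end
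pieces contribute $O(e^{-\alpha k})$. By Hoeffding's inequality there is $c'>0$
such that, for large $k$ and all $v$,
\[
P\left(|\eta_k(v)|>k^2e^{-\alpha k/2}\right)\le4e^{-c'k^4}.
\]
Apply this on a grid of mesh $e^{-\alpha k}$ in $[-e^{k^2},e^{k^2}]$. Since
$|\eta_k'|\le2$, the Borel--Cantelli lemma proves the claim. Fix one realization
for which (\ref{S}) holds.

If $\sigma=\infty$, take $H=\tilde H$. Otherwise let $q_m$ be the largest integer
power of $2$ not exceeding $e^{-(1+\sigma)b_m}$, and define $H$ on $I_m$ by
rounding $e^{-u_m}$ up to a multiple of $q_m$. Then
$0\le H(s)-\tilde H(s)\le e^{-(1+\sigma)s}$, and $H$ satisfies (\ref{H}) because
$\sigma\ge\alpha$.

Let $x_m$ be $e^{c_0/\alpha}$ times the value of $H$ on $I_m$. Then
$x_m=m^{-1/\alpha}(1+O(1/m))$, and $H$ represents the stated measure $\nu$ up to
rescaling. The relation $x_m^{-\alpha}=m+O(1)$ gives $(N_\alpha)$ and
$(G_\alpha)$. For finite $\sigma$, the numbers $q_m$ with $x_m\ge x$ are at least
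a constant multiple of $x^{1+\sigma}$, and the smallest of them divides the
others. This gives $(L_\sigma)$.

Take $\gamma_i=\Gamma_i$ on $C_\sigma$. Lemma 3(a) gives $\rho_1\ge R_1$. If
$\rho_{n-1}\ge R_{n-1}$, then $\rho_{n-1}>\Gamma_n$, so $(P_n)$ holds and Lemma
3(b) gives $\rho_n\ge R_n$. Hence every $(P_n)$ holds, and Lemma 4 yields
(\ref{limit}) and (\ref{local}).

It remains to show that $P(C_\sigma)$ is continuous on $[\alpha,\infty]$. Each
$R_n$ is continuous in $\sigma$, and $P(\Gamma_{n+1}=R_n)=0$. So the probability
that the first violated inequality in $C_\sigma$ has index $n$ is continuous in
$\sigma$. On this event $R_{n-1}\ge\Gamma_n$, and therefore
$\Gamma_{n+1}\ge R_n\ge(1+\alpha)\Gamma_n$. Its probability is thus at most
$(1+\alpha)^{-n}$, and the sum over $n$ converges uniformly in $\sigma$.
\end{proof}

\begin{remark}\rm
Write $A(\alpha)=\sum_{n\ge1}\pi_n$, where $\pi_n$ is the probability that the
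first violated inequality in $C_\infty$ has index $n$. These numbers solve the
triangular system
\begin{equation}
\sum_{n=1}^m\frac{(m-1)!\,\alpha^{n-1}}{(m-n)!\,(1+(m-n)\alpha)^n}\,\pi_n
=\frac1{1+m\alpha}\qquad(m\ge1). \label{rec}
\end{equation}
Indeed, put $S_n=y_1+\alpha(y_1+\cdots+y_n)$. Then $\pi_n$ is the integral of
$e^{-S_n}$ over the cone defined by $0<y_1<\cdots<y_n$ and $y_{i+1}<S_i$ for
$i<n$. The integral of $e^{-S_m}$ over the whole cone $0<y_1<\cdots<y_m$ is
$1/((1+m\alpha)\alpha^{m-1}(m-1)!)$. Split the latter cone according to the first
$n<m$ with $y_{n+1}\ge S_n$, taking $n=m$ if there is none. Integration over the
last $j=m-n$ variables leaves $e^{-(1+j\alpha)S_n}/(\alpha^jj!)$. By homogeneity
this part contributes $\pi_n/((1+j\alpha)^n\alpha^jj!)$, which proves (\ref{rec}).

For $\alpha=1$, the first four values are $1/2$, $1/12$, $1/48$ and $91/17280$.
The next three are approximately $0.001195$, $0.000233$ and $0.000039$. By
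(\ref{rec}), $\pi_m\le1/((m+1)(m-1)!)$, so the remaining terms sum to less than
$3\cdot10^{-5}$. Thus $A(1)=0.6109$ to four decimal places.
\end{remark}

\section{Examples}

In both examples $\alpha=\ell=1$. The first shows that the upper bound is
attained without any random construction.

\begin{example}
Let $x_m$ be $1/m$ rounded up to a multiple of $4^{-\lceil\log_2m\rceil}$, and
let $\nu=\sum_mm^{-1}\delta_{x_m}$. Then
\[
D(t)\longrightarrow1-\prod_{n\ge1}(1-2^{-n})=0.7112\ldots,
\]
and the densities $g_t$ converge in measure on bounded subintervals of
$(1,\infty)$ to
\[
\sum_{j\ge0}\frac{(-2)^j\,u^{-1-2^j}}{\prod_{i=1}^j(2^i-1)}
=\frac1{u^2}-\frac2{u^3}+\frac4{3u^5}-\cdots.
\]
\end{example}

Only the first term of this series is the Pareto density. To verify the example,
note that $(N_1)$, $(G_1)$ and $(L_1)$ hold. As in the proof of Proposition 1,
every $(P_n)$ holds on $C_1$, so Lemma 4 gives (\ref{limit}) and (\ref{local})
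with $\sigma=1$. Let $a_j=(-2)^j/\prod_{i=1}^j(2^i-1)$ and
$p(x)=\sum_{j\ge0}a_je^{-(2^j-1)x}$. This function is bounded on $(0,\infty)$ and
tends to $1$ at infinity. The relation $(2^j-1)a_j=-2a_{j-1}$ gives
$p(x)=\int_x^{2x}e^{x-y}p(y)dy$. By iteration,
\[
p(x)=E\left[p(\Gamma_{n+1})1_{\{\Gamma_{i+1}<2\Gamma_i,\ i\le n\}}
\mid\Gamma_1=x\right].
\]
Letting $n\to\infty$, we get $p(x)=P(C_1\mid\Gamma_1=x)$, as required.

\begin{example}
Without the rounding we have $\nu=\sum_mm^{-1}\delta_{1/m}$. For $\theta_0=0$,
$Y_t$ is distributed as $\sum_mN_m/m$, where the $N_m$ are independent Poisson
variables with means $t/m$. This is Example 2 of Bar-Lev and Letac (2010).
\end{example}

The behavior of $D(t)$ now depends on the fine distribution of sums of unit
fractions. Write $\mathbf e(x)=e^{2\pi ix}$ and, for integers
$1\le M<M'\le2M$,
\[
S(x)=\sum_{M<m\le M'}\mathbf e(x/m).
\]
The exponent pair conjecture (see Graham and Kolesnik, 1991) would imply that,
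for all $K,\epsilon>0$,
\begin{equation}
S(x)\ll_{K,\epsilon}M^{1/2+\epsilon}\qquad(M^2/2\le x\le M^K). \label{EP}
\end{equation}

\begin{proposition}
In Example 2, for every $\theta_0\ge0$,
\[
0.610<A(1)\le\liminf_{t\to0}D(t)\le\limsup_{t\to0}D(t)\le\frac{2183}{3456}<0.632.
\]
If (\ref{EP}) is true, then $D(t)\to A(1)$ and (\ref{local}) holds with
$\sigma=\infty$.
\end{proposition}

In particular, the displacements of size $O(m^{-2})$ in Example 1 raise the
asymptotic error by more than $0.07$.

The unconditional upper bound uses Theorem 2 of Robert and Sargos (2006). It
states that, for real $\beta\ne0,1$, the number of integer quadruples in
$(N,2N]^4$ with $|j_1^\beta+j_2^\beta-j_3^\beta-j_4^\beta|\le\delta N^\beta$ is
$O_{\beta,\epsilon}(N^{2+\epsilon}+\delta N^{4+\epsilon})$. Majorizing
$1_{[0,1]}$ by a Fej\'er kernel and expanding the fourth power gives the usual
mean value form: for $|a_j|\le1$ and $\Phi>0$,
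\begin{equation}
\int_0^1\Big|\sum_{N<j\le2N}a_j\mathbf e\big(y\Phi(j/N)^\beta\big)\Big|^4dy
\ll_{\beta,\epsilon}N^\epsilon\left(N^2+N^4/\Phi\right). \label{RS}
\end{equation}

\begin{proof}[Proof of Proposition 3]
The lower bound follows from Proposition 1 and Remark 1. For the upper bound we
first show that, whenever $\Xi\gg M^{3/2}$,
\begin{equation}
\int_\Xi^{2\Xi}|S(x)|^4dx\ll_\epsilon\Xi M^{2+\epsilon}. \label{four}
\end{equation}
The Kusmin--Landau inequality gives $S(x)\ll M^2/x$ for $0<x\le M^2/2$. This
proves (\ref{four}) when $\Xi\le M^2/4$. When $\Xi\ge M^3$, apply (\ref{RS}) with
$\beta=-1$, $N=M$ and $\Phi=2\Xi/M$.

In the remaining range put $N=\Xi/M^2$, so that $1/4<N<M$. For
$\Xi\le x\le2\Xi$, van der Corput's $B$-process (Graham and Kolesnik, 1991, Lemma
3.6) gives
\[
S(x)=\frac{\mathbf e(1/8)x^{1/4}}{\sqrt2}
\sum_{x/M'^2\le j\le x/M^2}j^{-3/4}\mathbf e(2\sqrt{xj})
+O\left(\log(2M)+(M^3/x)^{1/2}\right).
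\]
The error is $O(M^{1/2})$. The indices lie in $[N/4,2N]$, where
$x^{1/4}j^{-3/4}$ has order $(M/N)^{1/2}$. We remove the dependence of their
range on $x$ by writing its indicator as a Fourier integral. With
$a_j=(N/j)^{3/4}$, this yields
\begin{multline*}
|S(x)|\ll M^{1/2}+\Big(\frac MN\Big)^{1/2}\int_{-1/2}^{1/2}
\Big|\sum_{N/4\le j\le2N}a_j\mathbf e(j\vartheta+2\sqrt{xj})\Big|\\
\times\min(2N+1,|\vartheta|^{-1})\,d\vartheta .
\end{multline*}
The last factor has integral $O(\log(2M))$. Use Minkowski's inequality, take
$\sqrt{x/(2\Xi)}$ as the variable of integration, and split the sum into
boundedly many dyadic pieces. Then (\ref{RS}) applies with $\beta=1/2$ and with
$\Phi$ of order $\sqrt{\Xi N}=MN$. The left side of (\ref{four}) is therefore
\[
\ll\Xi M^2+\Xi M^\epsilon(M/N)^2(N^2+N^3/M)\ll\Xi M^{2+\epsilon}.
\]
This proves (\ref{four}).

After rescaling, $\nu$ is represented by the function $H$ equal to $e^{-c_0}/m$
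on $I_m$, which satisfies (\ref{H}) with $\alpha=1$. For $|v|\le e^{3k/2}$ we have
$|\eta_k(v)|\ll|v|e^{-2k}\le e^{-k/2}$. For larger $|v|$, an integration by parts
gives $\int_k^{k+1}e^{ive^{-s}}ds\ll e^k/|v|\le e^{-k/2}$, and hence
\[
\eta_k(v)=\sum_{m:\,I_m\subset[k,k+1)}\frac1m\,
\mathbf e\Big(\frac{e^{-c_0}v}{2\pi m}\Big)+O(e^{-k/2}).
\]
Here $m$ runs over an interval of integers of order $e^k$. Partial summation,
Minkowski's inequality and (\ref{four}), summed over dyadic values of $\Xi$, now
give (\ref{M}).

Consider the event
\[
C=\{\Gamma_2<2\Gamma_1\}\cap
\bigcap_{n\ge2}\{\Gamma_{n+1}<\Gamma_n+\max(\Gamma_n,2\Gamma_{n-1})\}.
\]
On $C$ every $(P_n)$ holds. This follows by induction from (\ref{next}), using
Lemma 3(c) when $n\ge2$ and $\Gamma_n<2\Gamma_{n-1}$, and Lemma 3(a) otherwise.
By Lemma 4 it remains to bound $1-P(C)$.

The complement of $C$ is the union of the events
\[
F_1=\{Q_1\le1/2\},\qquad F_n=\{Q_n\le1/(1+\max(1,2Q_{n-1}))\}\quad(n\ge2).
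\]
We have $P(F_1)=1/2$ and $P(F_2\setminus F_1)=\int_{1/2}^1(1+2u)^{-2}du=1/12$.
For $n\ge3$,
\[
P(F_n)=2\cdot4^{-n}+\int_{1/2}^1\frac{(n-1)u^{n-2}}{(1+2u)^n}\,du
=3^{1-n}-2\cdot4^{-n}.
\]
The event $F_3$ is independent of $F_1$, and on $F_2$ it coincides with
$\{Q_3\le1/2\}$. Hence
\[
P(F_3\setminus(F_1\cup F_2))=\frac12\cdot\frac{23}{288}-\frac1{12}\cdot\frac18
=\frac{17}{576}.
\]
For $n\ge4$ the event $F_n$ is independent of $F_1\cup F_2$, and
$\sum_{n\ge4}P(F_n)=13/288$. Therefore
\[
1-P(C)\le\frac7{12}+\frac{17}{576}+\frac5{12}\cdot\frac{13}{288}=\frac{2183}{3456}.
\]

Finally, assume (\ref{EP}). Together with the Kusmin--Landau bound and the above
estimates for $\eta_k$, it shows that $H$ satisfies (\ref{S}). The induction in
the proof of Proposition 2 then applies with $\tilde H=H$ and $\sigma=\infty$,
and Lemma 4 gives the last assertion.
\end{proof}

\end{document}
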